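# A three-halves law for robust partially observable Markov decision processes with mixing dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When a partially observable Markov decision process (POMDP) is mixing, a policy that sees only the last $L$ actions and observations can be optimal up to an error exponentially small in $L$. We determine what becomes of this principle in the robust POMDP, where an adversary picks the probabilities at every step from a convex set attached to the current state and action. We assume bounded rewards and that, for each time and action, all admissible distributions of the next state and observation agree up to a constant factor. We prove that some randomized, time-dependent policy with window $L$ then loses $O(L^{-3/2})$ per step, up to logarithmic factors. The numbers of states, actions, and observations enter only through a logarithm. The exponent is optimal: for every $L$ there is a matching example with 30 states. The same exponent governs computation. For polytopic uncertainty sets, a point-based algorithm attains loss $\varepsilon$ per step in time $\exp(\tilde O(\varepsilon^{-2/3}))$. Under the Exponential Time Hypothesis, $2/3$ is optimal when the parameters may depend on time.

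## 1. Introduction

The probabilities of a POMDP are rarely known exactly. For a fully observable process, one can protect against errors by optimizing for the worst case over an uncertainty set, at little extra computational cost (Nilim & El Ghaoui, 2005). Osogami (2015) carried this approach to POMDPs. He proved that the robust value function is convex, derived value iteration and a point-based variant, and left efficient planning as a direction for future work.

For ordinary POMDPs, a principal route to efficient planning is forgetting. If the dynamics are mixing or the sensor is informative, the belief state depends very little on the distant past. A window of recent actions and observations, of length logarithmic in the inverse accuracy, then supports a nearly optimal policy (Kara & Yüksel, 2022; Golowich et al., 2022; Demirci et al., 2024).

This argument does not apply to a robust POMDP. The worst-case probabilities depend on the history, so the adversary can carry forward information that the dynamics would erase. We ask how long a window a robust policy needs, and how long it takes to find a robust policy. We answer both questions, up to logarithmic factors, for robust POMDPs that are mixing in the sense of Definition 1 below.

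Our first and main contribution is that, under mixing, a randomized and time-dependent policy with window $L$ can lose as little as $\tilde O(L^{-3/2})$ per step. Restarting every $L$ steps gives only $O(1/L)$. The proof does not use stability of the belief state. It shows that whatever a robust policy must remember is revealed, at a quantifiable rate, by its own actions.

Our second contribution is a matching lower bound. For every $L$ we give a mixing example with 30 states in which every policy with window $L$ loses $\Omega(\delta L^{-3/2})$ per step, where $\delta$ is the relative uncertainty. Hence any fixed positive level of uncertainty changes the worst-case window length from $O(\log(1/\varepsilon))$ to $\tilde\Theta(\varepsilon^{-2/3})$.

Our third contribution is a point-based algorithm for mixing models with polytopic uncertainty sets. It loses $\varepsilon$ per step and runs in time $\exp(\tilde O(\varepsilon^{-2/3}))$. Our fourth is that no algorithm improves the exponent $2/3$ on such models with time-dependent parameters, unless the Exponential Time Hypothesis fails. Here $\tilde O$ and $\tilde\Theta$ treat the mixing constant as fixed and hide logarithms of $L$, $1/\varepsilon$, and the size of the model.

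Section 2 sets up the model. Section 3 treats windows, and Section 4 treats planning. Section 5 discusses related work and concludes. The proofs are in the appendices.

## 2. Robust POMDPs under mixing

Let $\mathcal S$, $\mathcal A$, and $\mathcal Z$ be finite sets of states, actions, and observations, and let $N$ be the horizon. For each time $n\in[0,N)$, state $s$, and action $a$, we are given a reward $r_n(s,a)\in[0,1]$ and a nonempty compact convex set $\mathcal P^a_{n,s}$ of distributions on $\mathcal S\times\mathcal Z$.

The initial state is drawn from a belief $\mathbf b$. At time $n$, the agent draws $a_n$ from a distribution that depends on its past actions and observations. The adversary, called nature, sees all states, actions, and observations so far, including $a_n$, and picks $p\in\mathcal P^{a_n}_{n,s_n}$. Then $(s_{n+1},z_{n+1})$ is drawn from $p$. Nature knows the policy but does not see the agent's private random draws. We write $V^\pi(\mathbf b)$ for the infimum, over the strategies of nature, of the expected total reward of a policy $\pi$.

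The robust value function is defined by $V_N=0$ and $V_n=\max_a Q^a_n$, where

$$
Q_n^a(\mathbf b)=\sum_s \mathbf b(s)\,r_n(s,a)+\min_{p_s\in\mathcal P^a_{n,s},\ s\in\mathcal S}\ \sum_z V_{n+1}\Big(\sum_s\mathbf b(s)\,p_s(\cdot,z)\Big). \tag{1}
$$

Here $V_{n+1}$ is extended to nonnegative vectors by positive homogeneity.

We work with the sets of vectors that represent these functions. Call $\Lambda\subset\mathbb R^{\mathcal S}$ *admissible* if it consists of all vectors that lie, coordinatewise, below some point of a nonempty compact convex set. Let $V_\Lambda(\mathbf b)=\max_{\alpha\in\Lambda}\alpha\cdot\mathbf b$. Then $\alpha\in\Lambda$ if and only if $\alpha\cdot\mathbf b\le V_\Lambda(\mathbf b)$ for all beliefs $\mathbf b$. A vector of $\Lambda$ is *maximal* if no other vector of $\Lambda$ lies above it. Every vector of $\Lambda$ lies below a maximal one.

A *plan* at time $n$ consists of a distribution $\pi$ on $\mathcal A$ and continuation vectors $\alpha^{a,z}$. The *vector of the plan* is

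$$
s\mapsto\sum_a\pi(a)\Big(r_n(s,a)+\min_{p\in\mathcal P^a_{n,s}}\sum_{t,z}p(t,z)\,\alpha^{a,z}(t)\Big). \tag{2}
$$

Let $\mathcal T_n\Lambda$ be the set of vectors lying below the vector of some plan whose continuation vectors are in $\Lambda$. This set is admissible, because (2) is concave in the variables $\pi(a)$ and $\pi(a)\alpha^{a,z}$. By the minimax theorem, $V_{\mathcal T_n\Lambda}$ is obtained from $V_\Lambda$ by (1); this is the argument for Theorem 1 of Osogami (2015). Hence $V_n=V_{\Lambda_n}$, where $\Lambda_N=\{\alpha\le\mathbf 0\}$ and $\Lambda_n=\mathcal T_n\Lambda_{n+1}$.

We think of $\alpha\in\Lambda_n$ as a *promise* to collect at least $\alpha(s)$ in expectation if the state is $s$. The agent keeps it by drawing an action from a corresponding plan and adopting the continuation vector as its next promise. Conversely, nature holds every policy to $V_0(\mathbf b)$ by playing the minimizers in (1) and updating the belief with them. Thus $V_0(\mathbf b)=\max_\pi V^\pi(\mathbf b)$. The *loss* of $\pi$ is $V_0(\mathbf b)-V^\pi(\mathbf b)$.

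**Definition 1.** A robust POMDP is *$K$-mixing* if $p\le Kp'$ entrywise for all $n,a,s,s'$, all $p\in\mathcal P^a_{n,s}$, and all $p'\in\mathcal P^a_{n,s'}$.

This is the usual two-sided mixing condition of filtering theory (Le Gland & Oudjane, 2004), imposed on the whole uncertainty set. For example, suppose that the nominal transition probabilities from any two states agree up to a factor $K_0$, and that an arbitrary sensor observes the next state. If each joint probability lies between $1-\delta$ and $1+\delta$ times its nominal value, the model is $K$-mixing with $K=K_0(1+\delta)/(1-\delta)$. We refer to such bounds as *relative uncertainty $\delta$*.

Let $\operatorname{osc}\Lambda$ be the difference between the largest and smallest values of $V_\Lambda$ on beliefs. Put $h=4K^2$.

**Lemma 1.** *In a $K$-mixing model, every admissible $\Lambda$ satisfies $\operatorname{osc}\mathcal T_n\Lambda\le 1+(1-1/K)\operatorname{osc}\Lambda$. If $\operatorname{osc}\Lambda\le 2K$, then one interval of length $h$ contains all coordinates of all maximal vectors of $\mathcal T_n\Lambda$.*

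The proof is in Appendix A.1. In particular, $\operatorname{osc}\Lambda_n\le K$ for every $n$.

## 3. Finite windows

A policy *has window $L$* if the distribution of $a_n$ depends only on $n$ and on the last $L$ pairs $(a_{n-L},z_{n-L+1}),\dots,(a_{n-1},z_n)$, or on all pairs if $n<L$.

Without uncertainty, mixing makes the belief update a contraction in the Hilbert metric, and the loss per step of the best such policy decays exponentially in $L$. With uncertainty, Lemma 1 gives a simple bound. Every $L$ steps, the agent can replace its promise by the largest constant vector in $\Lambda_n$, which costs at most $K$. The resulting loss is at most $KN/L$.

### 3.1. Upper bound

**Theorem 1.** *There is a polynomial $C$ with the following property. For every $K$-mixing robust POMDP, every initial belief, and every $L\ge2$, some policy with window $L$ has loss at most*

$$
C(K)\,\frac{N}{L^{3/2}}\,(\log L)^3\,\log\big(|\mathcal S||\mathcal A||\mathcal Z|L\big).
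$$

We prove Theorem 1 in Appendix A. Time is cut into blocks of length at most $L/2$. The agent enters a block with a promise that depends on the previous block. It must leave with a promise that depends only on the current block, at a cost of about $L^{-1/2}$. Algorithm 1 outlines how this is done, with $J=O(\log L)$. The *label* of the agent is the information about its promise that the current block does not contain.

**Algorithm 1** Forgetting within one block

1. **Input:** a label, namely the actions and observations of the previous block, and a candidate promise for every possible label.
2. **Compression, repeated $J$ times.** Weight the candidates by how well they predict the actions taken. At a random time, switch to a nearly equivalent promise that has a short description relative to the weighted average. That time and that description form the new label.
3. **Jump.** At a random time, switch to the promise given by the weighted average. That time is the new label.
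4. **Merging, repeated $J$ times.** At a random time, redraw the last binary digit of the label from its posterior given the actions. Later, average the promise over that digit and delete the digit.
5. **Return:** a promise that does not depend on the input label.

Two facts drive the analysis. First, under mixing, maximal promises that keep producing nearly the same actions must themselves be nearly the same. A label of $H$ bits therefore lets the weighted average track the true plan to distance about $\sqrt{H/L}$.

Second, a plan at distance $e$ from a known reference can be described, at a cost of $\eta$ in value, with about $e^2/\eta^2$ bits. If $\eta$ exceeds $L^{-1/2}$ by suitable logarithmic factors, the label shrinks geometrically until its length is logarithmic.

### 3.2. Lower bound

**Theorem 2.** *For every $L\ge1$ and $\delta\in(0,1/2]$, there is a $9$-mixing robust POMDP with 30 states, 2 actions, 3 observations, time-independent parameters, and relative uncertainty $\delta$, together with an initial belief, such that the following holds. For every $N\ge200L$, every policy with window $L$ has loss at least $10^{-5}\,\delta NL^{-3/2}$.*

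The proof is in Appendix B. The agent occasionally sees a random sign and must bias its later actions toward that sign by about $L^{-1/2}$. Nature profits from any drift in the bias and from any excess in its size. A bias this small cannot be read from $L$ actions, so an agent with window $L$ pays about $L^{-1/2}$ for each sign. In the nominal model of this example, all policies have the same value.

## 4. Point-based planning

Theorem 1 is an existence result. For computation, we assume that the data are rational and that each $\mathcal P^a_{n,s}$ is a polytope given by linear inequalities. Let $M$ be the length of the input, which lists the parameters of all $N$ steps.

Fix $k\ge2$, and let $\mathcal B_k$ be the set of beliefs whose coordinates are multiples of $1/k$. It has at most $|\mathcal S|^k$ points. Algorithm 2 performs backups over about $k$ steps at these points. If $N<k$, one linear program solves the problem exactly instead.

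**Algorithm 2** Multi-step robust backup on sparse beliefs

1. Choose $0=n_0<\dots<n_J=N$ with $k\le n_{j+1}-n_j<2k$. Write $\mathcal T^{(j)}=\mathcal T_{n_j}\cdots\mathcal T_{n_{j+1}-1}$.
2. Set $\hat\Lambda_J=\Lambda_N$.
3. **For** $j=J-1$ **down to** $0$:
   - For each $\mathbf b\in\mathcal B_k$, let $U_j(\mathbf b)$ be the maximum of $\alpha\cdot\mathbf b$ over $\mathcal T^{(j)}\hat\Lambda_{j+1}$, rounded up to a multiple of $1/k$.
   - Set $\hat\Lambda_j=\{\alpha:\alpha\cdot\mathbf b\le U_j(\mathbf b)\text{ for all }\mathbf b\in\mathcal B_k\}$.
4. **Return:** $\hat\Lambda_0,\dots,\hat\Lambda_J$.

The associated policy starts from the best promise in $\hat\Lambda_0$. At time $n_j$, it lowers its promise slightly so that the promise lies in $\mathcal T^{(j)}\hat\Lambda_{j+1}$. It then follows the corresponding plans until time $n_{j+1}$.

**Theorem 3.** *For a $K$-mixing robust POMDP with rational polytopic data, Algorithm 2 and the execution of its policy take time $M^{O(k)}$. The policy has loss*

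$$
O\Big(K^3\sqrt{\log(2|\mathcal A|)}\;N\,k^{-3/2}\Big),
$$

*and $V_{\hat\Lambda_0}(\mathbf b)$ approximates $V_0(\mathbf b)$ within the same bound.*

Thus a loss of $\varepsilon N$ needs $k=O(K^2\varepsilon^{-2/3}\log^{1/3}(2|\mathcal A|))$. For fixed $K$, even a constant total loss is attained in time $\exp(\tilde O(N^{2/3}))$, whereas the tree of histories has size exponential in $N$.

The Exponential Time Hypothesis (ETH) asserts that, for some $c_0>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{c_0n})$.

**Theorem 4.** *Assume ETH, and fix $c<2/3$ and a rational $\delta\in(0,1/2]$. No algorithm approximates $V_0(\mathbf b)$ within $\varepsilon N$ in time $\exp(\varepsilon^{-c}(\log M)^{O(1)})$ on all $9$-mixing robust POMDPs with time-dependent rational polytopic data and relative uncertainty $\delta$.*

Theorems 3 and 4 are proved in Appendices C and D.

## 5. Related work and conclusion

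Our model is the game behind the Bellman equation of Osogami (2015). Bovy et al. (2024) show that the value of a robust POMDP depends on the order of play and on whether nature may revise its choices. Here the agent moves first and nature chooses afresh at each step. Latha et al. (2026) relate polytopic robust POMDPs to partially observable stochastic games and obtain hardness results for unrestricted models. Theorem 4 concerns a class in which planning without uncertainty takes quasi-polynomial time.

The closest results on windows are the exponential bounds for ordinary POMDPs of Kara & Yüksel (2022), Golowich et al. (2022), and Demirci et al. (2024). Games with delayed information, which our lower-bound examples resemble, go back to Scarf & Shapley (1957). We know of no earlier sharp rate for windows in robust POMDPs.

On the algorithmic side, Horák et al. (2023) give a convergent heuristic search for one-sided partially observable games. Kalif & Indelman (2026) give an online planner for continuous robust POMDPs, with an error bound containing a term proportional to the uncertainty radius. They single out robust inference as an open problem. Theorem 2 shows that, even under mixing, there is no uniform exponential rate at which a robust policy can discard its past.

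Several of our tools are borrowed. Promised values as a state variable come from repeated games (Abreu et al., 1990), and Horák et al. (2023) use them to extract strategies. That predictions merge at a rate set by a description length underlies the work of Blackwell & Dubins (1962) and Sharan et al. (2018). We use the tempered form of this fact (see Zhang, 2006). Lemma 2 is a mistake-bound compression argument in the style of Hardt & Rothblum (2010). The grid in Algorithm 2 is that of Lovejoy (1991), analyzed by sampling as in Lipton & Young (1994). The new steps are the bound on promises in terms of actions (Lemma 3), its alternation with compression, the exact removal of the label, and the two lower-bound constructions.

Some questions remain. The example in Theorem 2 depends on $L$, so a single fixed model may admit a faster asymptotic rate. In both lower bounds, part of the randomness is known exactly, and we do not know the exponents when every joint probability ranges over its own interval of positive length. Finally, our upper bounds do not improve as $\delta\to0$.

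## A. Proof of Theorem 1

In this appendix, $C$ denotes a positive quantity bounded by a polynomial in $K$. Its value may change from line to line.

### A.1. Proof of Lemma 1

Let $\overline v$ and $\underline v$ be the largest and smallest values of $V_\Lambda$ on beliefs. For a distribution $\mu$ on $\mathcal S\times\mathcal Z$, put $W(\mu)=\sum_zV_\Lambda(\mu(\cdot,z))$. This function is convex and takes values in $[\underline v,\overline v]$.

Fix $a$, $\mathbf b$, and $\mathbf b'$. Let $Q^a$ be given by (1) with $V_\Lambda$ in place of $V_{n+1}$, and let $(p_s)$ attain the minimum for $\mathbf b$. Put $\mu=\sum_s\mathbf b(s)p_s$ and $\mu'=\sum_s\mathbf b'(s)p_s$. By mixing, $\mu'=\mu/K+(1-1/K)\mu''$ for some distribution $\mu''$. Hence

$$
Q^a(\mathbf b')-Q^a(\mathbf b)\le1+(1-1/K)\big(W(\mu'')-W(\mu)\big)\le 1+(1-1/K)\operatorname{osc}\Lambda .
$$

Maximizing over $a$ gives the first claim.

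A maximal $\alpha\in\mathcal T_n\Lambda$ is the vector of a plan. Its deficit $d(s)=\overline v+1-\alpha(s)$ equals

$$
\sum_a\pi(a)\Big(1-r_n(s,a)+\max_{p\in\mathcal P^a_{n,s}}\sum_{t,z}p(t,z)\big(\overline v-\alpha^{a,z}(t)\big)\Big).
$$

Since $\alpha^{a,z}(t)\le\overline v$, mixing gives $0\le d(s)\le1+Kd(s')$ for all $s,s'$. The constant vector $\underline v\mathbf 1$ belongs to $\Lambda$, hence to $\mathcal T_n\Lambda$. By maximality, $\alpha(s')\ge\underline v$ for some $s'$. Therefore $0\le d(s)\le1+K(1+2K)\le h$ for all $s$. ∎

### A.2. Slack and switches

By Lemma 1, there are intervals $I_n$ of length $h$ that contain all coordinates of the maximal vectors of $\Lambda_n$. For each maximal $\alpha\in\Lambda_n$ with $n<N$, fix a plan whose vector is $\alpha$ and whose continuation vectors are all maximal. Such a plan exists, because raising continuation vectors cannot lower (2). To *follow* $\alpha$ means to use this plan.

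Our agent always holds a maximal promise. It follows that promise, except that it sometimes *switches* from $\alpha$ to another maximal vector $\alpha'\in\Lambda_n$. The *cost* of this switch is $\alpha(s_n)-\alpha'(s_n)$.

Fix a strategy of nature, which we may take to be deterministic. Let $\mathbb E_n$ denote expectation given everything that precedes the draw of $a_n$, including $s_n$ and the agent's earlier private draws. If the agent follows $\alpha$ at time $n$, the *slack* is

$$
\sigma_n=\mathbb E_n\big[r_n(s_n,a_n)+\alpha^{a_n,z_{n+1}}(s_{n+1})\big]-\alpha(s_n)\ \ge0 .
$$

The agent starts from a maximal $\alpha$ with $\alpha\cdot\mathbf b=V_0(\mathbf b)$, and its final promise is $\mathbf 0$. Telescoping gives

$$
\mathbb E\sum_nr_n(s_n,a_n)=V_0(\mathbf b)+\mathbb E\sum_n\sigma_n-\mathbb E[\text{total cost of switches}]. \tag{3}
$$

### A.3. Compression

Fix $n<N$. For each $a$, choose $\nu^a$ in one of the sets $\mathcal P^a_{n,s}$. By mixing, every distribution in these sets has the same support as $\nu^a$. Put $v=\min I_{n+1}$. We encode a plan with continuation vectors in $\Lambda_{n+1}\cap I_{n+1}^{\mathcal S}$ by the point $x$ with coordinates

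$$
x(a)=\pi(a),\qquad x(a,t,z)=\pi(a)\,\nu^a(t,z)\big(\alpha^{a,z}(t)-v\big).
$$

These points form a compact convex set $X_n$ with at most $d=3|\mathcal S||\mathcal A||\mathcal Z|$ coordinates, and $\|x\|_1\le1+h$ on $X_n$. The vector of the plan is $F(x)\in\Lambda_n$, where

$$
F_s(x)=v+\sum_a\Big(x(a)\,r_n(s,a)+\min_{p\in\mathcal P^a_{n,s}}\sum_{(t,z):\,\nu^a(t,z)>0}\frac{p(t,z)}{\nu^a(t,z)}\,x(a,t,z)\Big).
$$

Each $F_s$ is concave and $K$-Lipschitz for $\|\cdot\|_1$.

Given $\eta>0$, a *word* is a finite sequence of pairs $(s,c)$, where $s\in\mathcal S$ and $c$ belongs to the grid $I_n\cap(\min I_n+\eta\mathbb Z)$.

**Lemma 2.** *Given $\bar x\in X_n$, one can assign a maximal vector $\beta(\bar x,\omega)\in\Lambda_n$ to every word $\omega$ so that $\beta(\bar x,\emptyset)\ge F(\bar x)$ and the following holds. If $\alpha$ is maximal and $x^\star$ encodes its plan, then $\beta(\bar x,\omega)\ge\alpha-2\eta\mathbf 1$ for some word of length*

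$$
|\omega|\le 8K^2(\log d)\,\|x^\star-\bar x\|_1^2/\eta^2 .
$$

*Proof.* Let $q=1+1/\log d\in(1,2]$ and $\Psi(x)=\frac12\|x-\bar x\|_q^2$. The function $\Psi$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ (Ball et al., 1994). By Hölder's inequality, $\|y\|_1^2/8\le\|y\|_q^2\le\|y\|_1^2$.

Let $x(\omega)$ minimize $\Psi$ over the convex set of $x\in X_n$ that satisfy $F_s(x)\ge c$ for all pairs $(s,c)$ in $\omega$. If this set is empty, put $x(\omega)=\bar x$. Let $\beta(\bar x,\omega)$ be a maximal vector above $F(x(\omega))$.

Start from the empty word. While some $s$ has $F_s(x(\omega))<\alpha(s)-2\eta$, append $(s,c)$, where $c$ is the largest grid point not exceeding $\alpha(s)$. The point $x^\star$ stays feasible. Each step raises $F_s$ by more than $\eta$, so it moves the minimizer by more than $\eta/K$ in $\|\cdot\|_1$. The feasible sets are nested, so strong convexity shows that the minimum of $\Psi$ grows by at least $\eta^2/(16K^2\log d)$. This minimum never exceeds $\Psi(x^\star)\le\frac12\|x^\star-\bar x\|_1^2$. ∎

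### A.4. Tracking

A *phase* consists of $m$ consecutive times $n_0,\dots,n_0+m-1$. At its start, we are given finitely many *labels* $j$, a positive prior $w_{n_0}$ on them, and a maximal vector $\alpha^j_{n_0}$ for each label, called a *candidate*. Each candidate is updated by its own plan along the actions and observations that actually occur. This defines vectors $\alpha^j_n$, action distributions $\pi^j_n$, and encoded plans $x^j_n$. Set

$$
w_{n+1}(j)\propto w_n(j)\sqrt{\pi^j_n(a_n)},\qquad \bar x_n=\sum_jw_n(j)\,x^j_n . \tag{4}
$$

If all the products vanish, leave the weights unchanged. Note that $\bar x_n$ is computed without knowing which candidate the agent follows.

Let $\tau$ be a privately drawn time in the phase, with $\Pr(\tau\ge n_0+k)=(1-\theta)^k$ for $0\le k<m$.

**Lemma 3.** *Suppose that $1/L\le\theta\le1/2$ and $(1-\theta)^{m-1}\le\theta$. Let the agent follow candidate $i$ until time $\tau$, and put $H=\log(1/w_{n_0}(i))$. Then, conditionally on everything before the phase,*

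$$
\mathbb E\|x^i_\tau-\bar x_\tau\|_1\le C\log L\,\Big(\sqrt{\theta(1+H)}+\theta\,\mathbb E\sum_{n_0\le n<\tau}\sigma_n\Big).
$$

*Proof.* Neither side depends on what the agent does from time $\tau$ on. We may therefore assume that it follows $i$ throughout the phase, so that $\tau$ is independent of the play.

*Step 1: a difference between promises must fluctuate.* Fix $j$ and write

$$
D_n=\alpha^i_n(s_n)-\alpha^j_n(s_n)\in[-h,h],\qquad u_n=\|\pi^i_n-\pi^j_n\|_1,\qquad f_n=\mathbb E_n|D_{n+1}-D_n| .
$$

The bracketed terms in (2) lie in an interval of length $h+1$, also when the minimum is replaced by nature's actual choice. Replacing $\pi^j_n$ by $\pi^i_n$ therefore changes their average by at most $hu_n$. Nature's actual choice gives candidate $j$ at least the minimum in (2). Hence

$$
\mathbb E_nD_{n+1}-D_n\le\sigma_n+hu_n . \tag{5}
$$

Now compare (2) for $i$ and $j$ at an arbitrary state $s$. Every $p\in\mathcal P^a_{n,s}$ is at most $K$ times the distribution that nature would actually use after $a$. This gives

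$$
|\alpha^i_n(s)-\alpha^j_n(s)-D_n|\le hu_n+Kf_n .
$$

Both vectors are maximal, so their difference has a nonpositive coordinate and a nonnegative coordinate. Choose $s$ where its sign is opposite to that of $D_n$, or where it vanishes. Then

$$
|D_n|\le hu_n+Kf_n . \tag{6}
$$

The same comparison of distributions, applied to $\nu^a$, gives

$$
\|x^i_n-x^j_n\|_1\le(1+h)u_n+K\,\mathbb E_n|D_{n+1}|\le Cu_n+K(K+1)f_n . \tag{7}
$$

*Step 2: fluctuations raise a bounded potential.* Define $\varphi$ on $[-h,h]$ by $\varphi''(y)=1/(|y|+\theta)$ and $\varphi(h)=\varphi'(h)=0$. Both $\varphi$ and $-\varphi'$ take values in $[0,C\log L]$. Let

$$
B_n=\mathbb E_n\big[\varphi(D_{n+1})-\varphi(D_n)-\varphi'(D_n)(D_{n+1}-D_n)\big].
$$

By Taylor's theorem, and Jensen's inequality for the convex function $y\mapsto y^2/(c+y)$ on $y\ge0$,

$$
B_n\ge\frac{f_n^2}{2(|D_n|+f_n+\theta)} .
$$

If $f_n\ge hu_n+\theta$, then (6) gives $B_n\ge f_n/(2K+4)$. In all cases, therefore, $f_n\le(2K+4)B_n+hu_n+\theta$. Bound $B_n$ from above by (5) and substitute into (7). With $C_1=K(K+1)(2K+4)$, we obtain

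$$
\|x^i_n-x^j_n\|_1\le C_1\,\mathbb E_n\big[\varphi(D_{n+1})-\varphi(D_n)\big]+C(\sigma_n+u_n)\log L+C\theta . \tag{8}
$$

*Step 3: the weighted candidates predict the actions.* We now show the dependence on $j$ by superscripts. Put

$$
\rho_n^2=\sum_jw_n(j)\sum_a\Big(\sqrt{\pi^i_n(a)}-\sqrt{\pi^j_n(a)}\Big)^2,\qquad g_j=\sqrt{\frac{\pi^j_n(a_n)}{\pi^i_n(a_n)}},\qquad\bar g=\sum_jw_n(j)g_j .
$$

Then $w_{n+1}(j)=w_n(j)g_j/\bar g$ and $\mathbb E_n\bar g=1-\rho_n^2/2$. The increment of $\log w_n(i)$ is $-\log\bar g\ge1-\bar g$. Since $w_n(i)\le1$,

$$
\mathbb E\sum_n\rho_n^2\le2H . \tag{9}
$$

Also, $\|w_{n+1}-w_n\|_1\le2\sum_jw_n(j)|g_j-1|$. The Cauchy–Schwarz inequality yields

$$
\mathbb E_n\|w_{n+1}-w_n\|_1\le2\rho_n,\qquad\sum_jw_n(j)\,u^j_n\le2\rho_n . \tag{10}
$$

*Step 4: summation.* Let $\Phi_n=\sum_jw_n(j)\varphi(D^j_n)$ and $e_n=\|x^i_n-\bar x_n\|_1$. Average (8) with the weights $w_n$ and use (10). This gives

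$$
e_n\le C_1\,\mathbb E_n[\Phi_{n+1}-\Phi_n]+C(\sigma_n+\rho_n)\log L+C\theta .
$$

Sum over $n<\tau$. We have $0\le\Phi_n\le C\log L$ and $\mathbb E[\tau-n_0]\le1/\theta$. By (9) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{n<\tau}\rho_n\le\sqrt{2H/\theta}$. Hence

$$
\mathbb E\sum_{n<\tau}e_n\le C\log L\,\Big(1+\sqrt{H/\theta}+\mathbb E\sum_{n<\tau}\sigma_n\Big).
$$

Except at the last time of the phase, $\Pr(\tau=n)\le2\theta\Pr(\tau>n)$. The last time has probability at most $\theta$. Thus $\mathbb Ee_\tau\le2\theta\,\mathbb E\sum_{n<\tau}e_n+2(1+h)\theta$, which proves the lemma. ∎

### A.5. The policy

Let $\ell=\log(|\mathcal S||\mathcal A||\mathcal Z|L)$. No loss exceeds $N$, so we may assume that $\ell\le L^2$ and that $L$ exceeds any fixed polynomial in $K$. Put

$$
J=\lceil2\log_2L\rceil,\qquad m=\Big\lfloor\frac L{4J+2}\Big\rfloor,\qquad\theta=\frac{\log L}{m-1}\le\frac{C\log^2L}L .
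$$

These values satisfy the hypotheses of Lemma 3. A *block* consists of $2J+1$ phases, so its length lies in $[L/4,L/2]$. After the last complete block, the agent follows its promise without switching.

Within a block we maintain the following invariant. At the start of each phase, the family of candidates and their prior are determined by the time and by the actions and observations of the current block. The agent holds one of the labels, and its promise is the corresponding candidate.

At the end of the block, only one label will remain. The promise is then a function of the actions and observations of that block. We extend this function by arbitrary maximal vectors to sequences that cannot occur. The labels for the first phase of the next block are all such sequences, with the uniform prior and with candidates given by this function. The first block starts with a single label.

Fix a block. In its $k$-th phase, let $H_k$ be the negative logarithm of the prior weight of the agent's label, and let $G_k=\mathbb E\sqrt{1+H_k}$. Let $\Sigma_k$ be the expected total slack of the phase, and let $\Sigma=\sum_k\Sigma_k$. We have $H_1\le L\ell\le L^3$, so $G_1\le2L^2$. Each phase uses a fresh $\tau$.

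*Compression (phases $1$ to $J$).* We use a parameter $\eta\ge1/L$, fixed below. At time $\tau$, the agent applies Lemma 2 with reference $\bar x_\tau$ and switches to $\beta(\bar x_\tau,\omega)$. This costs at most $2\eta$. Its new label is $(\tau,\omega)$.

The labels of the next phase are all pairs $(n,\omega)$, where $n$ is a time of the present phase and $\omega$ is no longer than the greatest length that Lemma 2 can require. The candidate of $(n,\omega)$ starts from $\beta(\bar x_n,\omega)$ at time $n$ and is updated along the actual actions and observations. This preserves the invariant.

There are at most $R=|\mathcal S|(hL+1)$ possible pairs $(s,c)$ at each time. Give $(n,\omega)$ a prior weight proportional to $(2R)^{-|\omega|}$. The normalizing sum is at most $2m$, so Lemma 2 gives

$$
H_{k+1}\le\log(2m)+|\omega|\log(2R)\le C\ell+C\ell^2\,\|x^i_\tau-\bar x_\tau\|_1^2/\eta^2 .
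$$

Take square roots and apply Lemma 3. For a constant $C_2\ge1$ that does not depend on $\eta$,

$$
G_{k+1}\le C\sqrt\ell+\frac{C_2\,\ell\log L}\eta\big(\sqrt\theta\,G_k+\theta\,\Sigma_k\big).
$$

Choose $\eta=2C_2\,\ell\sqrt\theta\log L$. Then $G_{k+1}\le C\sqrt\ell+G_k/2+\sqrt\theta\,\Sigma_k/2$. Since $2^{-J}G_1\le2$,

$$
G_{J+1}\le C\sqrt\ell+\sqrt\theta\,\Sigma . \tag{11}
$$

*Jump (phase $J+1$).* The agent proceeds as above but always uses the empty word. The switch costs at most $K\|x^i_\tau-\bar x_\tau\|_1$. By Lemma 3 and (11), its expected cost is at most $C(\sqrt{\theta\ell}+\theta\Sigma)\log L$. There are now only $m\le2^J$ labels. We number them from zero and add unused labels, with arbitrary fixed maximal candidates, to obtain exactly $2^J$.

*Merging (the last $J$ phases).* Pair the labels as $\{2k,2k+1\}$. Let $i$ be the agent's label and $i'$ its partner. For $j\in\{i,i'\}$, define the posterior

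$$
\lambda_n(j)\propto\prod_{n_0\le n'<n}\pi^j_{n'}(a_{n'}),
$$

and take it to be uniform if both products vanish. The agent makes two switches.

First, at time $\tau$, it draws $j$ from $\lambda_\tau$ and switches to $\alpha^j_\tau$. Apply (4) to the pair $\{i,i'\}$ with the uniform prior. If $y$ is the likelihood ratio of $i'$ to $i$, then

$$
\lambda_\tau(i')=\frac y{1+y}\le\frac{2\sqrt y}{1+\sqrt y}=2w_\tau(i').
$$

Averaged over the draw of $j$, the cost is thus at most $2Kw_\tau(i')\|x^i_\tau-x^{i'}_\tau\|_1=2K\|x^i_\tau-\bar x_\tau\|_1$. By Lemma 3 with $H=\log2$, its expectation is at most $C(\sqrt\theta+\theta\Sigma')\log L$, where $\Sigma'$ is the expected total slack of this phase.

Second, at the end $n_1=n_0+m$ of the phase, the agent switches to a fixed choice of maximal vector above

$$
\lambda_{n_1}(i)\,\alpha^i_{n_1}+\lambda_{n_1}(i')\,\alpha^{i'}_{n_1}. \tag{12}
$$

The vector (12) belongs to $\Lambda_{n_1}$ by convexity. Condition on everything before the phase, on $\tau$, and on all states, actions, and observations up to $s_{n_1}$. Nature does not see the drawn label $j$, so its choices contribute the same likelihood factors for both values of $j$. By the Bayes rule, the conditional law of $j$ is $\lambda_{n_1}$. The second switch therefore has expected cost at most zero.

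The vector (12) depends only on the pair and on the actions and observations of the block. It does not depend on $\tau$, on $j$, or on which member of the pair the agent first held. We define it in the same way for every pair and take the pairs as the new labels. After $J$ merging phases, one label remains.

*Total cost.* Adding the three kinds of phases, the expected cost of a block is at most

$$
C\ell\sqrt\theta\log^2L+C\theta\,\Sigma\log L\ \le\ \frac{C\ell\log^3L}{\sqrt L}+\Sigma ,
$$

because $L$ is large. In (3), the slack pays for the term $\Sigma$. There are at most $4N/L$ blocks, and nature's strategy was arbitrary. The loss is therefore at most $CN\ell L^{-3/2}\log^3L$.

*Removing the private memory.* Within a block, the agent uses only the actions and observations of the previous and current blocks, together with private draws made in the current block. Define the distribution of $a_n$ to be its conditional distribution given those actions and observations, with the private draws averaged out.

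The probability of any trajectory is a product of nature's factors, which do not involve the private draws, and one factor for the agent in each block. The conditional distributions just defined are therefore independent of nature's strategy and reproduce the agent's factors. They define a policy with the same law of trajectories against every strategy of nature. Two blocks have total length at most $L$, so this policy has window $L$. ∎

## B. Proof of Theorem 2

Let $\xi=1/(8\sqrt L)$ and $\omega=1/(4L+4)$. The actions are $a=\pm1$. A state is $(x,c,y,z)$, where

$$
(x,c)\in\{(\pm1,0),(0,\pm1),(0,0)\},\qquad y\in\{\pm1\},\qquad z\in\{-1,0,1\}.
$$

Under either action, the next state $(x',c',y',z')$ is generated as follows.

- The component $z'$ equals $1$ or $-1$ with probability $\omega/2$ each, and is $0$ otherwise. It is also the observation. We call a nonzero $z'$ a *signal*.
- Independently, $y'$ has mean $x/2$.
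- Given $z'$, and independently of $y'$, the pair $(x',c')$ has an uncertain law $q(\cdot\mid z')$. Each of the four nonzero pairs may have any probability in $[(1-\delta)/8,(1+\delta)/8]$.

The uncertainty sets are convex and have relative uncertainty $\delta$. The model is $K$-mixing with $K=3(1+\delta)/(1-\delta)\le9$. Initially $x=c=z=0$ and $y$ is uniform. The reward is

$$
r=2ya-x\big(a\mathbf 1\{z=0\}+\xi z\big)+\sum_{\varsigma=\pm1}\Big(\mathbf 1\{c=\varsigma\}-\frac{1-\delta}8\Big)(\xi-\varsigma a).
$$

It lies in $[-4,4]$. At the end we replace it by $(r+4)/8$.

*The value of a policy.* The joint law of the actions and observations does not depend on nature. Let $\mathcal G_n$ be generated by $a_0,z_1,\dots,a_{n-1},z_n$. Put $\mu_n=\mathbb E[a_n\mid\mathcal G_n]$ for $n<N$, put $\mu_N=0$, and define

$$
d_n=\mathbb E[\mu_{n+1}\mid\mathcal G_n]-\mu_n\mathbf 1\{z_n=0\}-\xi z_n,\qquad g_n=(|\mu_n|-\xi)_+ .
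$$

Combine the term containing $x_n$ with the term $2y_{n+1}a_{n+1}$ of the next step. Up to a constant that does not depend on either player, the expected total reward is

$$
\sum_{n=1}^{N-1}\mathbb E\Big[x_nd_n+\sum_{\varsigma=\pm1}\Big(\mathbf 1\{c_n=\varsigma\}-\frac{1-\delta}8\Big)(\xi-\varsigma\mu_n)\Big].
$$

Nature can choose the law of $(x_n,c_n)$ as a function of $\mathcal G_n$, so it minimizes each term separately. The worst-case value is thus the constant minus $\delta P/4$, where

$$
P=\sum_{n=1}^{N-1}\mathbb E\big[|d_n|+g_n\big].
$$

Consider the policy for which $\mu_{n+1}$ is $\xi$ times the last signal among $z_1,\dots,z_n$, or zero if there is none. All of its terms vanish except $|d_{N-1}|\le\xi$. Hence the optimal policy has $P\le\xi$.

*Each signal is costly for a window policy.* Take a policy with window $L$. Fix $1\le n_0\le N-L-2$, and condition on a signal occurring at $n_0$. Let $\zeta$ be its sign. Let $n_1$ be the time of the next signal or $n_0+L+1$, whichever is earlier. We claim that

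$$
\Pi:=\mathbb E\sum_{n=n_0}^{n_1-1}\big(|d_n|+g_{n+1}\big)\ge\xi/8 .
$$

Suppose otherwise, and let $\bar\mu$ be $\mu_{n_1}$ clipped to $[-\xi,\xi]$. Optional stopping gives $\mathbb E[\zeta\mu_{n_1}]=\xi+\mathbb E\sum_{n_0\le n<n_1}\zeta d_n$. Therefore

$$
\mathbb E[\zeta\bar\mu]\ge\xi-\Pi>7\xi/8 . \tag{13}
$$

Let $E$ be the event that no signal occurs at times $n_0+1,\dots,n_0+L+1$. It is independent of $\zeta$ and has probability at least $3/4$. On $E$, the window property makes $\bar\mu$ a fixed function of $(a_{n_0+1},\dots,a_{n_0+L})$.

Let $P_\pm$ be the law of these actions given $E$ and $\zeta=\pm1$, and let $U$ be the uniform law. A random sign with mean $\mu$ has relative entropy at most $\mu^2$ from a uniform sign, and $\mu_n^2\le\xi^2+2g_n$. Future signals are independent of past actions. The chain rule and the convexity of relative entropy thus give

$$
\frac12\sum_\pm\mathrm{KL}(P_\pm\|U)\le L\xi^2+\frac{2\Pi}{\Pr(E)}\le\frac1{64}+\frac1{24}<\frac18 .
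$$

By Pinsker's inequality, $\mathbb E[\zeta\bar\mu\mid E]\le\frac\xi2\|P_+-P_-\|_1\le\xi/2$. Hence $\mathbb E[\zeta\bar\mu]\le\xi/2+\xi/4$, which contradicts (13).

The sums belonging to different signals contain disjoint terms of $P$. Therefore $P\ge(N-L-2)\,\omega\xi/8$. For $N\ge200L$, the loss after rescaling the rewards is at least

$$
\frac{\delta\xi}{32}\Big(\frac{N-L-2}{32(L+1)}-1\Big)\ge\frac{\delta\xi}{32}\cdot\frac N{100L}\ge10^{-5}\,\delta NL^{-3/2}.\qquad∎
$$

## C. Proof of Theorem 3

The set $\mathcal B_k$ contains the unit vectors, so each $\hat\Lambda_j$ is admissible. The set $\hat\Lambda_j$ contains $\mathcal T^{(j)}\hat\Lambda_{j+1}$, and the maxima of their value functions differ by at most $1/k$. By induction and Lemma 1, $\hat\Lambda_j\supseteq\Lambda_{n_j}$, and every set that arises, including those within a block, has oscillation at most $2K$.

*Sampling.* Write $\mathcal T^{(j)}\hat\Lambda_{j+1}=\mathcal T_n\Lambda'$ with $n=n_j$, and let $V=\max_aQ^a$ be its value function. Since $k\ge2$, Lemma 1 places the coordinates of the maximal vectors of $\Lambda'$ in an interval of length $h$. Hence $\mu\mapsto\sum_zV_{\Lambda'}(\mu(\cdot,z))$ is $(h/2)$-Lipschitz on distributions for $\|\cdot\|_1$.

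Fix $\mathbf b$, and let $\hat{\mathbf b}\in\mathcal B_k$ be the empirical distribution of $k$ independent samples from $\mathbf b$. For each $a$, let $(p^a_s)$ attain the minimum defining $Q^a(\mathbf b)$. Using the same choice at $\hat{\mathbf b}$ gives $Q^a(\hat{\mathbf b})\le Q^a(\mathbf b)+Y_a$, where

$$
Y_a=\sum_s(\hat{\mathbf b}-\mathbf b)(s)\,r_n(s,a)+\frac h2\Big\|\sum_s(\hat{\mathbf b}-\mathbf b)(s)\,p^a_s\Big\|_1 .
$$

The $(t,z)$ coordinate inside the norm is a centered average of $k$ independent variables with values in $[0,K\nu^a(t,z)]$, where $\nu^a$ is as in Appendix A.3. Thus $\mathbb EY_a\le hK/(2\sqrt k)$.

Changing one sample changes $Y_a$ by at most $(1+h)/k$. The bounded-differences inequality gives $\log\mathbb Ee^{\lambda(Y_a-\mathbb EY_a)}\le\lambda^2(1+h)^2/(8k)$ for all $\lambda$. It follows that

$$
\mathbb EV(\hat{\mathbf b})-V(\mathbf b)\le\mathbb E\max_aY_a\le\frac{hK}{2\sqrt k}+(1+h)\sqrt{\frac{\log|\mathcal A|}{2k}} .
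$$

Let $\eta=O(K^3\sqrt{\log(2|\mathcal A|)/k})$ be a multiple of $1/k$ that exceeds the right-hand side by at least $1/k$. For every $\alpha\in\hat\Lambda_j$ and every $\mathbf b$,

$$
\alpha\cdot\mathbf b=\mathbb E[\alpha\cdot\hat{\mathbf b}]\le\mathbb EU_j(\hat{\mathbf b})\le V(\mathbf b)+\eta .
$$

Therefore $\alpha-\eta\mathbf 1\in\mathcal T^{(j)}\hat\Lambda_{j+1}$.

*Execution.* At time $n_j$, the agent holds some $\alpha\in\hat\Lambda_j$. It finds a maximal vector of $\mathcal T^{(j)}\hat\Lambda_{j+1}$ above $\alpha-\eta\mathbf 1$ and rounds its coordinates down to multiples of $1/k$. It then finds a tree of plans that keeps this promise and has leaves in $\hat\Lambda_{j+1}$.

Each of the at most $N/k$ blocks costs at most $\eta+1/k$. Hence

$$
V_{\hat\Lambda_0}(\mathbf b)\ \ge\ V_0(\mathbf b)\ \ge\ V^\pi(\mathbf b)\ \ge\ V_{\hat\Lambda_0}(\mathbf b)-\frac Nk\Big(\eta+\frac1k\Big).
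$$

*Running time.* As in the sequence form of Koller et al. (1994), use the variables $\pi(a)$ and $\pi(a)\alpha^{a,z}$ in (2), and replace each minimum over a polytope by its linear programming dual. A linear description of $\Lambda$, possibly with auxiliary variables, then yields one of $\mathcal T_n\Lambda$. The new description has $|\mathcal A||\mathcal Z|$ homogenized copies of the old one and polynomially many further constraints. When $\pi(a)=0$, the corresponding copies allow only nonpositive vectors, which does not enlarge the set.

Since $\hat\Lambda_{j+1}$ has at most $|\mathcal S|^k$ constraints, the set $\mathcal T^{(j)}\hat\Lambda_{j+1}$ has a description of size $M^{O(k)}$. Every step above is a linear program over such a description. The two roundings prevent bit lengths from growing from block to block. ∎

## D. Proof of Theorem 4

Dinur (2007) gives a constant $\gamma>0$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to 3-CNF formulas with $n(\log n)^{O(1)}$ clauses. It preserves satisfiability, and it maps unsatisfiable formulas to formulas in which every assignment violates at least a fraction $\gamma$ of the clauses. By the sparsification lemma (Impagliazzo et al., 2001), ETH also excludes algorithms for 3-SAT that are subexponential in the number of clauses. So under ETH the two cases cannot be distinguished, for formulas with $T$ clauses, in time $2^{O(T^{c'})}$ with $c'<1$.

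Take such a formula, with $T$ clauses and $R\le3T$ variables. Put $\xi=\delta/\lceil\sqrt{3T}\rceil$.

*Storing $T$ bits in one distribution.* Let $\chi_1,\dots,\chi_T$ be 4-wise independent uniform signs on a uniform probability space $\mathcal U$ of size polynomial in $T$. Such a space can be constructed in polynomial time (Alon et al., 1986). After multiplying all $\chi_i$ by one further independent sign, we may assume that an involution of $\mathcal U$ negates every $\chi_i$.

We claim that for each $\kappa\in\{0,1\}^T$ there is a distribution $q$ on $\mathcal U$ such that

$$
\frac{1-\delta}{|\mathcal U|}\le q(u)\le\frac{1+\delta}{|\mathcal U|}\quad\text{for all }u, \tag{14}
$$

and $\mathbb E_q\chi_i=\xi\kappa_i$ for all $i$.

For $X=\sum_ic_i\chi_i$, we have $\mathbb EX^4\le3\|c\|_2^4$. Hölder's inequality gives

$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|c\|_2}{\sqrt3},
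$$

as in Berger (1997). Now $\mathbb E|X|$, viewed as a function of $c$, is the support function of the convex set $\{(\mathbb E[\psi\chi_i])_i:\|\psi\|_\infty\le1\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$, and in particular the point $\xi\kappa/\delta$. Take a corresponding $\psi$ and replace it by its odd part, so that $\mathbb E\psi=0$. Then $q=(1+\delta\psi)/|\mathcal U|$ proves the claim.

*The model.* The horizon is $N=R+2$. A state is $(i,y,u)\in\{1,\dots,T\}\times\{\pm1\}\times\mathcal U$, and the initial state is arbitrary. An action is $(v,\beta)\in\{0,1\}^2$, where $v$ is a truth value and $\beta$ is a bet. For $1\le n\le R$, let $\lambda_{n,i}(v)$ be $0$ if giving variable $n$ the value $v$ satisfies clause $i$, and $1$ otherwise. At time $n$, the next state $(i',y',u')$ is generated as follows.

- The index $i'$ is uniform, and it is the observation.
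- Given $i'$, the sign $y'$ has mean $\lambda_{n,i'}(v)\chi_{i'}(u)/2$ if $1\le n\le R$, and mean $\xi/2$ otherwise.
- Independently, $u'$ has an uncertain law $q$ satisfying (14).

The reward is $0$ at time $0$, is $\beta(\chi_i(u)-2y)$ at times $1,\dots,R$, and is $-2y$ at time $R+1$. The model has size polynomial in $T$, has relative uncertainty $\delta$, and is $9$-mixing. We show that its value is $-\xi\phi$, where $\phi$ is the least fraction of clauses violated by an assignment.

*Upper bound.* Let $\kappa_{n,i}=\prod_{1\le n'<n}\lambda_{n',i}(v_{n'})$. Nature knows these bits when it chooses the law of $u_n$, so it can give each $\chi_i(u_n)$ the mean $\xi\kappa_{n,i}$. Given the actions and observations, both $\chi_{i_n}(u_n)$ and $2y_n$ then have mean $\xi\kappa_{n,i_n}$. Every bet has expected reward zero. The final reward has expectation $-\xi\,\mathbb E[T^{-1}\sum_i\kappa_{R+1,i}]\le-\xi\phi$.

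*Lower bound.* Let the agent play a best assignment $(v_n)$. At time $n$, let it bet $\beta_n(i_n)$, where $\beta_n(i)=\prod_{n'=n}^R\lambda_{n',i}(v_{n'})$, and put $\beta_{R+1}\equiv1$. Both $i_n$ and $i_{n+1}$ are uniform and independent of $u_n$. Hence, for every strategy of nature and $1\le n\le R$,

$$
\mathbb E\big[\beta_n(i_n)\chi_{i_n}(u_n)\big]=\frac1T\sum_i\beta_n(i)\,\mathbb E\chi_i(u_n)=\mathbb E\big[2y_{n+1}\beta_{n+1}(i_{n+1})\big].
$$

The expected total reward telescopes to $-\mathbb E[2y_1\beta_1(i_1)]=-\xi\phi$.

Finally, replace each reward $r$ by $(r+3)/6$. An approximation within $\varepsilon N$, for $\varepsilon=\gamma\xi/(13N)$, distinguishes $\phi=0$ from $\phi\ge\gamma$. Since $1/\varepsilon=O(T^{3/2})$, the algorithm in the statement would do so in time $\exp(T^{3c/2}(\log T)^{O(1)})$. As $3c/2<1$, this contradicts ETH. ∎
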